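# The Optimal Rotational Invariant Estimator at the Outliers: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the sample covariance matrix of $n$ Gaussian observations in dimension $p\asymp n$, whose population covariance matrix $\Sigma$ has a bounded number of spikes. Bun proved that, for an outlier $\lambda_i$ of $S$ with eigenvector $\mathbf u_i$, the oracle eigenvalue $\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$ can be read off the spectrum of $S$ with an error of at most $n^{-1/2+\varepsilon}$. We give a short proof of this theorem from linear algebra and three textbook Gaussian inequalities. It uses no local law, no contour integral and no estimate of individual eigenvector overlaps. It also improves the error to $O(\sqrt{\log n/n})$, and it requires neither a regular bulk nor outliers that are separated from one another.

## 1. Introduction

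**1.1. Statistical problem.** When the number of variables is proportional to the sample size, the sample covariance matrix $S=\sum_i\lambda_i\mathbf u_i\mathbf u_i^*$ is a poor approximation of the population matrix $\Sigma$. In particular, a leading eigenvalue $\lambda_i$ overstates the true variance $\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$ of the corresponding principal component. One would like to correct this bias using the data alone.

**1.2. Rotational invariant estimators.** A rotational invariant estimator keeps the vectors $\mathbf u_i$ and replaces each $\lambda_i$ by a function of the sample spectrum. For the Hilbert–Schmidt loss, the ideal replacement is the *oracle* eigenvalue $\tilde\xi_i=\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$.

Ledoit and Péché [14] found the limit of the oracle eigenvalues in the bulk, in an averaged sense. Benaych-Georges [3] gave a short proof of the underlying trace relation at a fixed non-real spectral parameter, a scale at which single eigenvectors are invisible. Lin and Pan [15] obtained rates for individual eigenvectors in models without spikes.

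For outliers, the formula appears in [5] and was proved by Bun [4, Theorem 2.9]; see also Ding [8]. The proof in [4] starts from the anisotropic local law of Knowles and Yin [13]. It locates the outliers and writes each overlap between sample and population eigenvectors as a contour integral. The overlaps with the bulk directions are then expanded to precision $n^{-3/2}$, and the mean and the fluctuations of their sum are treated separately.

The simplest earlier route that we know is that of Ding, Li and Yang [9], who also cover non-Gaussian data and other losses. They shorten the evaluation of the sum by a variational argument, but they keep the local law and the expansion of the overlaps. Seo [17] studies similar sums in the ultra-high-dimensional regime.

**1.3. Outline of the result.** We reprove Bun's theorem in three steps. Let $B$ be the $n\times n$ Gram matrix of the data with the spiked variables deleted, and let
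$$g=\frac1n\operatorname{Tr}(\lambda_i-B)^{-1}.$$

1. The eigenvalue equation expresses $\lambda_i\tilde\xi_i$ as a ratio of two quadratic forms in a vector of bounded dimension. Both forms are nearly multiples of the identity, so the vector cancels and a ratio of traces remains.
2. Subtracting two trace identities shows that this ratio is close to $g^{-2}$.
3. A rank inequality shows that $-g$ is close to the observable Stieltjes transform.

The oracle and its estimator are thus compared with the same *random* number $g$. We never need the limit of $g$, of $\lambda_i$ or of an overlap, which is why no local law is required. The only a priori information is an upper bound on $\|B\|$, and we prove it by Gaussian comparison.

The individual tools are classical. Splitting off the spiked variables and using the concentration of quadratic forms is the method of Paul [16] and of Bai and Yao [2]; see the exposition [12]. Step 2 uses the rank-one argument of Silverstein and Bai [18]. Its conclusion is an empirical version of the differentiated Marčenko–Pastur equation, which appears in deterministic form in [4, (4.141)]. The bound on $\|B\|$ follows Gordon's method [10]; see [6, 11] for related sharp edge bounds. Our contribution is to combine these tools so that the deterministic limits drop out.

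Section 2 states the theorem. Section 3 shows that its hypothesis on $\lambda_i$ holds automatically. The theorem is proved in Section 4, and the appendices contain the remaining proofs.

**Conventions.** The letters $C$ and $c$ stand for positive constants that may change from line to line. They depend only on the constants in our assumptions and on the fixed parameters $\tau$ and $D$ below. The same goes for the constants implicit in $O(\cdot)$ and $\asymp$. Everything else may depend on $n$, which is always taken large enough. An event holds *with high probability* if, for each fixed $D$, it has probability at least $1-n^{-D}$ for large $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$$[\![r]\!]:=\{1,\dots,r\},\qquad \operatorname{tr}:=\frac1n\operatorname{Tr},\qquad \delta:=\sqrt{\frac{\log n}{n}}.$$

## 2. Model and result

**2.1. Model.** Let $\Sigma$ be a deterministic real symmetric $p\times p$ matrix with eigenvalues $\sigma_1\geqslant\dots\geqslant\sigma_p\geqslant0$. Let $Y\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,\Sigma)$ columns. The matrix $S:=n^{-1}YY^*$ has eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_p$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_p$. Its companion $Q:=n^{-1}Y^*Y$ has the same nonzero eigenvalues, and we set
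$$s(z):=\operatorname{tr}(Q-z)^{-1}.\tag{2.1}$$

**Assumption 2.1.** We have $\sigma_1\leqslant C$ and $p\asymp n$.

As in [4], outliers are defined through the deformed Marčenko–Pastur law $\varrho$. This is the compactly supported probability measure on $[0,\infty)$ whose Stieltjes transform $m(z)=\int(u-z)^{-1}\varrho(\mathrm du)$ satisfies
$$f(m(z))=z\quad(\operatorname{Im}z>0),\qquad f(m):=-\frac1m+\frac1n\sum_{j=1}^p\frac{\sigma_j}{1+\sigma_jm};\tag{2.2}$$
see [18] or [13, Lemma 2.2]. We use nothing about $\varrho$ beyond this definition.

**Assumption 2.2.** There are an integer $1\leqslant r\leqslant C$ and numbers $0<a<b$ such that
$$b-a\geqslant c,\qquad\varrho\big((a,b)\big)=0,\qquad n\varrho\big([b,\infty)\big)=r.\tag{2.3}$$

**2.2. Rotational invariant estimators.** The oracle eigenvalues and their observable counterparts are
$$\tilde\xi_i:=\langle\mathbf u_i,\Sigma\mathbf u_i\rangle,\qquad\hat\xi_i:=\frac1{\lambda_i\,|s(\lambda_i+\mathrm i\eta)|^2},\qquad\eta:=n^{-1/2}.\tag{2.4}$$

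**Theorem 2.3 (Oracle estimate for the outliers).** *Let Assumptions 2.1 and 2.2 hold, and fix $\tau,D>0$. For large enough $n$, with probability at least $1-n^{-D}$, every $i\in[\![r]\!]$ with $\lambda_i\geqslant a+\tau$ satisfies*
$$|\hat\xi_i-\tilde\xi_i|\leqslant C\sqrt{\frac{\log n}{n}}.\tag{2.5}$$

**Remark 2.4 (Comparison with [4]).** Assumption 2.3 of [4] requires $\varrho$ to have $r$ components $[a_{2k},a_{2k-1}]$, each of mass $1/n$, to the right of a bulk with upper edge $a_{2r+1}$. All gaps must have length at least $c$. This gives (2.3) with $a=a_{2r+1}$ and $b=a_{2r}$. Since $C\delta\leqslant n^{-1/2+\varepsilon}$ for large $n$, Theorem 2.3 contains [4, Theorem 2.9].

**Remark 2.5 (Generalizations).** Theorem 2.3 also allows equal or nearly equal spikes, several bulk components and irregular edges. Like [4, Theorem 2.9], it concerns Gaussian data. We do not treat the extensions that are announced without proof in [4, Remark 2.10], beyond those just listed.

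## 3. Application: position of the outliers

For small $\tau$, the condition $\lambda_i\geqslant a+\tau$ holds for all $i\in[\![r]\!]$ with high probability. The next result records this fact and also recovers the estimate [4, (3.1)]. It is proved in Appendix A and is not needed for Theorem 2.3.

**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $\tau,D>0$. For large enough $n$, with probability at least $1-n^{-D}$, we have $\lambda_r\geqslant b-\tau$ and*
$$|\hat\xi_i-\tilde\xi_i|+\Big|\tilde\xi_i-\frac{\sigma_i^2}{\lambda_i}\Big|\leqslant C\delta\qquad\text{for all }i\in[\![r]\!].$$

## 4. Proof of Theorem 2.3

**4.1. Tools and notations.** For orthogonal $O$, replacing $(Y,\Sigma)$ by $(OY,O\Sigma O^*)$ leaves (2.4) unchanged. We therefore take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and $Y=\sqrt n\,\Sigma^{1/2}X$, where $X$ has independent $\mathcal N(0,1/n)$ entries. Let $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ be the rows of $X$, written as columns, and set
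$$B:=\sum_{j>r}\sigma_j\mathbf x_j\mathbf x_j^*,\qquad M:=\sum_{j>r}\sigma_j^2\mathbf x_j\mathbf x_j^*,\qquad\text{so that}\qquad Q=B+\sum_{j\leqslant r}\sigma_j\mathbf x_j\mathbf x_j^*.\tag{4.1}$$

We quote three standard inequalities [20, Theorems 7.2.11, 5.2.2 and 6.2.1].

**(G1)** *Sudakov–Fernique.* If two continuous centred Gaussian processes on a compact set satisfy $\mathbb E(U_\alpha-U_\beta)^2\leqslant\mathbb E(V_\alpha-V_\beta)^2$ for all $\alpha,\beta$, then $\mathbb E\sup U\leqslant\mathbb E\sup V$.

**(G2)** *Concentration.* If $F$ is $L$-Lipschitz for the Hilbert–Schmidt norm, then $\mathbb P\big(F(X)>\mathbb EF(X)+Ly\big)\leqslant2\mathrm e^{-cny^2}$ for $y\geqslant0$.

**(G3)** *Hanson–Wright.* If $A$ is real symmetric and independent of $(\mathbf x_j,\mathbf x_k)$, then for $0\leqslant y\leqslant1$,
$$\mathbb P\Big(\big|\langle\mathbf x_j,A\mathbf x_k\rangle-\mathbf 1_{j=k}\operatorname{tr}A\big|>y\|A\|\Big)\leqslant4\mathrm e^{-cny^2}.$$
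The case $j\neq k$ follows from the case $j=k$ applied to $(\mathbf x_j\pm\mathbf x_k)/\sqrt2$.

The first lemma translates Assumption 2.2 into a statement about the function
$$\psi(t):=t+\frac1n\sum_{j>r}\frac{\sigma_jt}{t-\sigma_j},\qquad t>\sigma_{r+1}.\tag{4.2}$$

**Lemma 4.1 (The gap).** *For each $x\in(a,b)$ there is $t\in(\sigma_{r+1},\sigma_r)$ such that $x\leqslant\psi(t)\leqslant x+Cn^{-1/2}$ and $0<\psi'(t)\leqslant1$. Moreover, $b\leqslant C$.*

*Proof.* See Appendix B.1. $\square$

In the proof of the theorem, Lemma 4.1 serves only to obtain the following bound.

**Lemma 4.2 (Norm bound).** *With high probability, $\|X\|\leqslant C$ and $\|B\|\leqslant a+\tau/2\leqslant C$.*

*Proof.* See Appendix B.2. $\square$

Choose a constant $K\geqslant b+\tau$ such that $\lambda_1\leqslant\sigma_1\|X\|^2\leqslant K$ on the event of Lemma 4.2. For $E\in I:=[a+\tau,K]$ and $j>r$, define
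$$G:=(E-B)^{-1},\qquad G_j:=(E-B+\sigma_j\mathbf x_j\mathbf x_j^*)^{-1},\qquad g:=\operatorname{tr}G,\qquad h:=\operatorname{tr}G^2.$$
An inverse that does not exist is set to zero. We display the argument $E$ only when needed. Since $0\leqslant B-\sigma_j\mathbf x_j\mathbf x_j^*\leqslant B$, on the event of Lemma 4.2 we have, for all $E\in I$,
$$K^{-1}\leqslant G_j\leqslant G\leqslant2/\tau,\qquad g\asymp h\asymp1,\qquad\|M\|+\max_k|\mathbf x_k|\leqslant C.\tag{4.3}$$

**Lemma 4.3 (Quadratic forms).** *There is an event $\Omega$ of probability at least $1-n^{-D}$, contained in the event of Lemma 4.2, on which the following hold for all $E\in I$:*
$$\langle\mathbf x_j,A\mathbf x_k\rangle=\mathbf 1_{j=k}\operatorname{tr}A+O(\delta)\qquad\big(j,k\leqslant r,\ A\in\{G,G^2,GMG\}\big),\tag{4.4}$$
$$\langle\mathbf x_j,G_j\mathbf x_j\rangle=g+O(\delta),\qquad|G_j\mathbf x_j|^2=h+O(\delta)\qquad(j>r).\tag{4.5}$$

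*Proof.* For fixed $E$, the matrices in (4.4) are independent of $\mathbf x_1,\dots,\mathbf x_r$, and $G_j,G_j^2$ are independent of $\mathbf x_j$. Apply (G3) with $y=C_1\delta$ to all these forms, at each point of an $n^{-1}$-net of $I$ with $O(n)$ points. There are $O(n^2)$ estimates. If the constant $C_1$ is large enough, they all hold together with Lemma 4.2 on an event $\Omega$ of probability at least $1-n^{-D}$.

On $\Omega$, by (4.3), the matrices and their derivatives in $E$ have bounded norm. The errors are therefore $O(\delta)$ on the net, and they change by $O(1/n)$ between net points. Finally, $G-G_j$ and $G^2-G_j^2$ have bounded norm and rank at most two. Hence $\operatorname{tr}G_j=g+O(1/n)$ and $\operatorname{tr}G_j^2=h+O(1/n)$. $\square$

The rest of the proof takes place on $\Omega$ and involves no further probability.

**4.2. The main estimate.**

**Proposition 4.4.** *On $\Omega$, every eigenvalue $\lambda_i\in I$ satisfies*
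$$\lambda_i\tilde\xi_i=\frac{1+\operatorname{tr}GMG}{h}\bigg|_{E=\lambda_i}+O(\delta),\tag{4.6}$$
*and every $E\in I$ satisfies*
$$\frac{1+\operatorname{tr}GMG}{h}=\frac1{g^2}+O(\delta).\tag{4.7}$$

**4.3. Proof of (4.6).** Take $E=\lambda_i$. The unit vector $\mathbf w:=\lambda_i^{-1/2}X^*\Sigma^{1/2}\mathbf u_i$ satisfies $Q\mathbf w=\lambda_i\mathbf w$ and $\Sigma^{1/2}X\mathbf w=\lambda_i^{1/2}\mathbf u_i$. Define $\boldsymbol\alpha\in\mathbb R^r$ and $\mathbf v\in\mathbb R^n$ by
$$\alpha_j:=\sigma_j\langle\mathbf x_j,\mathbf w\rangle,\qquad\mathbf v:=\sum_{j\leqslant r}\alpha_j\mathbf x_j.$$
By (4.1), the eigenvalue equation reads $(\lambda_i-B)\mathbf w=\mathbf v$. Thus $\mathbf w=G\mathbf v$, and in particular $\boldsymbol\alpha\neq0$.

The estimate (4.4) holds on all of $I$, so it applies at the random point $\lambda_i$. Expanding $\mathbf v$ and using $r\leqslant C$, we obtain
$$\begin{aligned}\lambda_i\tilde\xi_i&=\sum_{j=1}^p\sigma_j^2\langle\mathbf x_j,\mathbf w\rangle^2=|\boldsymbol\alpha|^2+\langle\mathbf v,GMG\mathbf v\rangle=|\boldsymbol\alpha|^2\big(1+\operatorname{tr}GMG+O(\delta)\big),\\1&=|\mathbf w|^2=\langle\mathbf v,G^2\mathbf v\rangle=|\boldsymbol\alpha|^2\big(h+O(\delta)\big).\end{aligned}$$
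Dividing the first line by the second and using (4.3) gives (4.6). $\square$

**4.4. Proof of (4.7).** For $j>r$ let $\kappa_j:=1+\sigma_j\langle\mathbf x_j,G\mathbf x_j\rangle$, so that $1\leqslant\kappa_j\leqslant C$. The resolvent identity $G-G_j=\sigma_jG_j\mathbf x_j\mathbf x_j^*G$ gives $G\mathbf x_j=\kappa_jG_j\mathbf x_j$. Hence, by (4.5),
$$\langle\mathbf x_j,G\mathbf x_j\rangle=\kappa_jg+O(\delta),\qquad|G\mathbf x_j|^2=\kappa_j^2h+O(\delta),\qquad\kappa_j-1=\sigma_j\kappa_jg+O(\delta).\tag{4.8}$$
The third estimate is the first one multiplied by $\sigma_j$.

Take normalized traces in $EG-1=BG$ and $EG^2-G=BG^2$, and divide by $g$ and $h$ respectively. By (4.1) and (4.8),
$$E-\frac1g=\frac1n\sum_{j>r}\sigma_j\kappa_j+O(\delta),\qquad E-\frac gh=\frac1n\sum_{j>r}\sigma_j\kappa_j^2+O(\delta).\tag{4.9}$$
Subtract the first equation from the second. Since $\operatorname{tr}GMG=n^{-1}\sum_{j>r}\sigma_j^2|G\mathbf x_j|^2$, the last two estimates in (4.8) yield
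$$\frac1g-\frac gh=\frac1n\sum_{j>r}\sigma_j\kappa_j(\kappa_j-1)+O(\delta)=\frac gn\sum_{j>r}\sigma_j^2\kappa_j^2+O(\delta)=\frac gh\operatorname{tr}GMG+O(\delta).$$
Adding $g/h$ and dividing by $g$ gives (4.7). $\square$

**4.5. Conclusion of the proof.** Suppose that $\Omega$ holds and $\lambda_i\geqslant a+\tau$. Then $\lambda_i\in I$, and Proposition 4.4 gives
$$\tilde\xi_i=\frac1{\lambda_i\,g(\lambda_i)^2}+O(\delta).\tag{4.10}$$
Let $z=\lambda_i+\mathrm i\eta$. By (4.1), the matrix $(Q-z)^{-1}-(B-z)^{-1}$ has rank at most $r$. Its norm is at most $2/\eta$. Moreover, $\|(B-z)^{-1}+G(\lambda_i)\|\leqslant\eta\|G(\lambda_i)\|^2$. Therefore
$$|s(z)+g(\lambda_i)|\leqslant\frac{2r}{n\eta}+\frac{4\eta}{\tau^2}\leqslant Cn^{-1/2}.$$
Since $g(\lambda_i)\asymp1$ and $\lambda_i\geqslant\tau$, we may replace $g(\lambda_i)^2$ by $|s(z)|^2$ in (4.10). This proves Theorem 2.3. $\square$

## Appendices

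## A. Proof of Corollary 3.1

By decreasing $\tau$ we may assume $2\tau\leqslant b-a$. We work on $\Omega$.

Let $W$ be the $n\times r$ matrix with columns $\sqrt{\sigma_j}\,\mathbf x_j$, $j\leqslant r$. For $E\in I$, let $\nu_1(E)\geqslant\dots\geqslant\nu_r(E)$ be the eigenvalues of $W^*GW$. They are also the $r$ largest eigenvalues of $G^{1/2}WW^*G^{1/2}$, and
$$G^{1/2}(Q-E)G^{1/2}=G^{1/2}WW^*G^{1/2}-1.$$
Sylvester's law of inertia gives the first relation below, and (4.4) with Weyl's inequality gives the second:
$$\operatorname{sign}(\lambda_i-E)=\operatorname{sign}\big(\nu_i(E)-1\big),\qquad\nu_i(E)=\sigma_ig(E)+O(\delta)\qquad(i\in[\![r]\!]).\tag{A.1}$$

Take $E=b-\tau\in I$ and put $t_*:=1/g(E)$. By (4.8), $\kappa_j(1-\sigma_j/t_*)=1+O(\delta)$ for $j>r$. As $1\leqslant\kappa_j\leqslant C$, it follows that $t_*>\sigma_{r+1}$ and $\kappa_j=t_*/(t_*-\sigma_j)+O(\delta)$. The first equation of (4.9) becomes
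$$\psi(t_*)=b-\tau+O(\delta).$$
Let $t$ be given by Lemma 4.1 for $x=b-\tau/2$. The function $\psi$ is convex on $(\sigma_{r+1},\infty)$, so
$$\psi'(t)(t_*-t)\leqslant\psi(t_*)-\psi(t)\leqslant-\tau/3.$$
Since $0<\psi'(t)\leqslant1$, we get $t_*\leqslant t-\tau/3<\sigma_r-\tau/3$. Hence $\sigma_rg(E)\geqslant1+c$, and (A.1) gives $\lambda_r>b-\tau\geqslant a+\tau$.

Consequently $\lambda_i\in I$ for all $i\in[\![r]\!]$, so (2.5) and (4.10) hold for all these $i$. Finally, (A.1) at $E=\lambda_i$ gives $1/g(\lambda_i)=\sigma_i+O(\delta)$. Inserting this in (4.10) completes the proof. $\square$

## B. Additional proofs of Section 4

**B.1. Proof of Lemma 4.1.** The link between the gaps of $\varrho$ and those of $\Sigma$ is classical; see [1, 19] and [13, Lemma A.1]. We derive what we need from the formula for the logarithmic potential of $\varrho$, which is familiar from information theory [7].

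The function $m$ is analytic and real on $(a,b)$, with $m'>0$ there. Letting $z\to x$ in (2.2) shows that $m(x)$ is not a pole of $f$. Thus $m(x)\neq0$ and $1+\sigma_jm(x)\neq0$ for all $j$. We also get $f(m(x))=x$ and $f'(m(x))=1/m'(x)>0$. In terms of $t:=-1/m(x)$, these two relations read
$$x=t+\frac1n\sum_{j=1}^p\frac{\sigma_jt}{t-\sigma_j},\qquad\frac1n\sum_{j=1}^p\frac{\sigma_j^2}{(t-\sigma_j)^2}<1.\tag{B.1}$$

To locate $t$, note that for $\operatorname{Im}z>0$, with $m=m(z)$ and principal logarithms,
$$\int\log(z-u)\,\varrho(\mathrm du)=-\log(-m)-1-zm+\frac1n\sum_{j=1}^p\log(1+\sigma_jm).$$
Indeed, both sides are analytic because $\operatorname{Im}m>0$. Both have derivative $-m$, by (2.2), and both equal $\log z+o(1)$ as $z\to\mathrm i\infty$.

Take imaginary parts and let $z\to x$. The left side tends to $\pi r/n$ by (2.3). If $t<0$, the right side tends to $\pi$, which is impossible since $r<n$. So $t>0$, and the right side tends to $\frac\pi n\#\{j:\sigma_j>t\}$. As no $\sigma_j$ equals $t$, we conclude that $\sigma_{r+1}<t<\sigma_r$.

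The inequality in (B.1) gives $\sigma_j/|\sigma_j-t|\leqslant\sqrt n$ for every $j$. Therefore
$$0\leqslant\psi(t)-x=\frac tn\sum_{j\leqslant r}\frac{\sigma_j}{\sigma_j-t}\leqslant\frac{r\sigma_1}{\sqrt n}.$$
The same inequality shows that $\psi'(t)=1-n^{-1}\sum_{j>r}\sigma_j^2/(t-\sigma_j)^2$ lies in $(0,1]$. Finally, (B.1) and the Cauchy–Schwarz inequality give $x\leqslant\sigma_1(1+\sqrt{p/n})$ for every $x\in(a,b)$, so $b\leqslant C$. $\square$

**B.2. Proof of Lemma 4.2.** We first show that every deterministic $p\times p$ matrix $T\geqslant0$ and every $t>\|T\|$ satisfy
$$\mathbb E\|T^{1/2}X\|\leqslant\Big(t+\frac tn\operatorname{Tr}T(t-T)^{-1}\Big)^{1/2}.\tag{B.2}$$
Let $\mathbf g_1\in\mathbb R^n$ and $\mathbf g_2\in\mathbb R^p$ be independent, with independent $\mathcal N(0,1/n)$ entries. For unit vectors $\mathbf e\in\mathbb R^p$ and $\mathbf w\in\mathbb R^n$, put $\mathbf v=T^{1/2}\mathbf e$ and
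$$U:=\langle\mathbf v,X\mathbf w\rangle,\qquad V:=|\mathbf v|\langle\mathbf g_1,\mathbf w\rangle+\langle\mathbf g_2,\mathbf v\rangle.$$
If primes refer to a second pair $(\mathbf e',\mathbf w')$, expanding the squares gives
$$n\,\mathbb E(V-V')^2-n\,\mathbb E(U-U')^2=\big(|\mathbf v|-|\mathbf v'|\big)^2+2\big(|\mathbf v||\mathbf v'|-\langle\mathbf v,\mathbf v'\rangle\big)\big(1-\langle\mathbf w,\mathbf w'\rangle\big)\geqslant0.$$
By (G1), $\mathbb E\|T^{1/2}X\|=\mathbb E\sup U\leqslant\mathbb E\sup V$. Since $|T^{1/2}\mathbf e|^2+|(t-T)^{1/2}\mathbf e|^2=t$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}V&\leqslant|T^{1/2}\mathbf e|\,|\mathbf g_1|+|(t-T)^{1/2}\mathbf e|\,|(t-T)^{-1/2}T^{1/2}\mathbf g_2|\\&\leqslant\sqrt t\,\big(|\mathbf g_1|^2+\langle\mathbf g_2,T(t-T)^{-1}\mathbf g_2\rangle\big)^{1/2}.\end{aligned}$$
Jensen's inequality now yields (B.2).

The map $X\mapsto\|T^{1/2}X\|$ is $\|T\|^{1/2}$-Lipschitz. If $\|T\|\leqslant C$, then by (G2) it exceeds its mean by at most $n^{-1/4}$ with high probability. Taking for $T$ the identity and $t=2$ gives $\|X\|\leqslant C$.

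Next take $T=\operatorname{diag}(0,\dots,0,\sigma_{r+1},\dots,\sigma_p)$, so that $B=X^*TX$. Choose $x\in(a,b)$ with $x\leqslant a+\tau/4$, and let $t$ be given by Lemma 4.1. The right side of (B.2) is then $\psi(t)^{1/2}$. Since $x<b\leqslant C$, with high probability
$$\|B\|\leqslant\big(\psi(t)^{1/2}+n^{-1/4}\big)^2\leqslant x+Cn^{-1/4}\leqslant a+\tau/2.\qquad\square$$

## References

[1] Zhidong Bai and Jack W. Silverstein, *Exact separation of eigenvalues of large dimensional sample covariance matrices*, Annals of Probability **27** (1999), 1536–1555.

[2] Zhidong Bai and Jianfeng Yao, *On sample eigenvalues in a generalized spiked population model*, Journal of Multivariate Analysis **106** (2012), 167–177.

[3] Florent Benaych-Georges, *A short proof of Ledoit-Péché's RIE formula for covariance matrices*, arXiv:2201.05690 (2022).

[4] Joël Bun, *An optimal rotational invariant estimator for general covariance matrices: the outliers*, preprint (February 2018).

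[5] Joël Bun, Jean-Philippe Bouchaud, and Marc Potters, *Cleaning large correlation matrices: tools from random matrix theory*, Physics Reports **666** (2017), 1–109.

[6] Benoît Collins and Yuta Yamagishi, *A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums*, arXiv:2606.21137 (2026).

[7] Romain Couillet and Mérouane Debbah, *Random matrix methods for wireless communications*, Cambridge University Press, 2011.

[8] Xiucai Ding, *Asymptotics of empirical eigen-structure for high dimensional sample covariance matrices of general form*, arXiv:1708.06296 (2017).

[9] Xiucai Ding, Yun Li, and Fan Yang, *Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices*, arXiv:2404.14751 (2024).

[10] Yehoram Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

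[11] Qiyang Han, *Exact spectral norm error of sample covariance*, arXiv:2207.13594 (2022).

[12] Iain M. Johnstone and Jeha Yang, *Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data*, arXiv:1810.10427 (2018).

[13] Antti Knowles and Jun Yin, *Anisotropic local laws for random matrices*, Probability Theory and Related Fields **169** (2017), 257–352.

[14] Olivier Ledoit and Sandrine Péché, *Eigenvectors of some large sample covariance matrix ensembles*, Probability Theory and Related Fields **151** (2011), 233–264.

[15] Zeqin Lin and Guangming Pan, *Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators*, arXiv:2404.18173 (2024).

[16] Debashis Paul, *Asymptotics of sample eigenstructure for a large dimensional spiked covariance model*, Statistica Sinica **17** (2007), 1617–1642.

[17] Wonjun Seo, *Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix*, arXiv:2604.26178 (2026).

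[18] Jack W. Silverstein and Zhidong Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 175–192.

[19] Jack W. Silverstein and Sang-Il Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 295–309.

[20] Roman Vershynin, *High-dimensional probability: an introduction with applications in data science*, Cambridge University Press, 2018.
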